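# Minibatch Cumulant GAN: Sharp Thresholds and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

With exact expectations, cumulant GAN minimizes a Rényi divergence of order $\alpha$ and converges linearly on a Gaussian model. We determine how much of this survives when the loss is computed on independent minibatches of size $m$ and then averaged. For $\alpha>1$ and equal batch sizes, the supremum over bounded discriminators is infinite for every two distinct distributions. We find the exact ratio of batch sizes at which the large-batch value drops from infinity to the Rényi divergence. Clipping the discriminator to a range of length $K\to\infty$ recovers the divergence for all pairs of distributions if and only if $\log K=o(m)$ for $0<\alpha<1$, $K=O(\log m)$ for $\alpha=1$, and $e^{\alpha K}=O(m)$ for $\alpha>1$. For $\alpha>1$, a nonatomic model and finite nonzero divergence, we also compute the critical constant in $K=c\log m$. Above it, for bounded density ratios, the leading term of the value depends on the two distributions only through the worst-case regret. Finally, on the Gaussian model with $m\ge2$, optimally tuned simultaneous minibatch descent ascent with a common learning rate needs $\Theta(\Delta^2/\log m)$ steps to halve a large initial distance $\Delta$.

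## 1 Introduction

A generative adversarial network (GAN) fits a model distribution $Q$ to a data distribution $P$ by minimizing a loss that a discriminator maximizes. Cumulant GAN, introduced by Pantazis et al. [1], builds this loss from two cumulant generating functions. Two theorems support it. The maximal loss is a Rényi divergence, whose order $\alpha$ is set by the hyper-parameters. On a Gaussian model, gradient descent ascent converges linearly.

Both theorems use exact expectations, whereas the training algorithm puts minibatch averages inside the logarithms. Remark 3 of [1] accepts the resulting bias because the estimator is consistent. That consistency holds for a fixed discriminator. An adversarial discriminator can adapt to the batch size, and we study what it gains by doing so.

The closest guarantees are those of Birrell et al. [2] and Kim, Varshney and Alabi [3]. They bound the error of maximizing over a parametric class on one fixed sample. For $\alpha>1$ and outputs in a range of length $K$, their sufficient sample sizes contain a factor $e^{2\alpha K}$, and the lower bound in [3] concerns a fixed range. For the Kullback–Leibler divergence (KLD), minibatch bias and statistical limitations are well known [4, 5, 6]. Song and Ermon [7] introduced clipping to reduce variance, and Choi and Lee [8] observed exploding outputs at small batch sizes. The difficulties at $\alpha>1$ have been analyzed through variance [9, 10]. We study the *expected* loss on fresh minibatches, so the failures found here come neither from variance nor from overfitting.

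Our first two theorems give necessary and sufficient conditions for the optimal value to converge to the Rényi divergence. For equal batch sizes $m$ and finite divergence, they read as follows.

| Order | A given pair, without clipping | All pairs, with range $K\to\infty$ |
|---|---|---|
| $0<\alpha<1$ (e.g., Hellinger) | some Rényi divergence of order $>1$ is finite in both directions | $\log K=o(m)$ |
| $\alpha=1$ (KLD) | $dP/dQ$ is bounded and some reverse Rényi divergence of order $>1$ is finite | $K=O(\log m)$ |
| $\alpha>1$ (e.g., $\chi^2$) | $P=Q$ | $e^{\alpha K}=O(m)$ |

When a condition in the middle column fails, the value is infinite at every batch size.

Our sharpest results concern $\alpha>1$, the direction recommended in [1] against mode collapse. With $m$ real and $n\ge m$ generated samples, the value is infinite for $n<\kappa m$ and tends to the divergence for $n\ge\kappa m$, where $\kappa\in[1,\infty]$ is explicit. With equal batches, nonatomic $Q$ and finite nonzero divergence, we find the critical clipping range of each pair and the growth of the value beyond it. We also show that simultaneous minibatch training with a common learning rate loses the global linear rate of [1], however it is tuned.

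Section 2 collects background, and Section 3 states and proves the theorems. Section 4 works out examples, and Section 5 lists what remains open. Three auxiliary lemmas are proved in the appendices.

## 2 Background

### 2.1 Cumulant GAN

For a bounded measurable discriminator $D$, the cumulant loss is
$$-\beta^{-1}\log\mathbb E_P e^{-\beta D}-\gamma^{-1}\log\mathbb E_Q e^{\gamma D},$$
extended by continuity to $\beta\gamma=0$. We take $(\beta,\gamma)=(1-\alpha,\alpha)$ with $\alpha>0$, and write $b=\alpha-1$. Every case with $\beta+\gamma>0$ reduces to this one by rescaling $D$ and, if needed, exchanging $P$ with $Q$ and $D$ with $-D$.

By [2, Theorem 3.1], and by the Donsker–Varadhan formula for $\alpha=1$, the supremum of this loss over bounded measurable $D$ is
$$\mathcal R_\alpha=\frac1{\alpha(\alpha-1)}\log\int p^\alpha q^{1-\alpha},\qquad \mathcal R_1=D_{KL}(P\|Q).\tag{1}$$
Here $p,q$ are densities with respect to $P+Q$, and $\mathcal R_\alpha=\infty$ if $\alpha\ge1$ and $P\not\ll Q$.

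### 2.2 Tail Indices of the Density Ratio

With $f=dP/dQ$, define
$$r=\operatorname{ess\,sup}f,\qquad \rho=\sup\{s\ge1:\mathbb E_Qf^s<\infty\},\qquad \kappa=\inf\{k\ge1:Q(A)^k\le P(A)\text{ for all }A\}.$$
If $P\not\ll Q$, set $r=\infty$ and $\rho=1$. Let $\bar\rho$ be the index $\rho$ with $P$ and $Q$ exchanged. The quantity $\log r$ is the *worst-case regret*. The infimum defining $\kappa$ is attained when it is finite.

**Lemma 1** (Appendix A).

a. Let $0<\vartheta<1$. A bound $P(A)\le CQ(A)^\vartheta$ for all $A$ exists if $\vartheta<1-1/\rho$, and does not exist if $\vartheta>1-1/\rho$.

b. $\kappa=1$ if and only if $P=Q$. Also, $\kappa<\infty$ if and only if $r<\infty$ and $\bar\rho>1$.

c. If $\min(\rho,\bar\rho)>1$, then $\sup_A\{P(A)^m+Q(A^c)^m\}\le1$ for all large $m$. Otherwise this inequality fails for every $m$.

## 3 Minibatch Cumulant GAN

### 3.1 Definition and Basic Estimates

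For a sample $Z=(Z_1,\dots,Z_k)$, put
$$F_s(D;Z)=\frac1s\log\Big(\frac1k\sum_{i=1}^ke^{sD(Z_i)}\Big),$$
and let $F_0$ be the sample mean of $D$. For $X\sim P^{\otimes m}$ and $Y\sim Q^{\otimes n}$, the expected minibatch loss is
$$L_{m,n}(D)=\mathbb EF_b(D;X)-\mathbb EF_\alpha(D;Y).$$
Algorithm 1 of [1] follows stochastic gradients of $L_m:=L_{m,m}$. We study
$$V_{m,n}=\sup_{D\text{ bounded}}L_{m,n}(D),\qquad V_m=V_{m,m},\qquad V_m^K=\sup_{0\le D\le K}L_m(D).$$
The loss is invariant under adding a constant to $D$, so the clipping factor $M$ of [1, Remark 2] corresponds to $K=2M$.

For fixed bounded $D$, the law of large numbers and bounded convergence show that $L_{m,n}(D)$ tends to the exact loss. Hence (1) gives
$$\liminf V_{m,n}\ge\mathcal R_\alpha,\qquad\liminf V_m^K\ge\mathcal R_\alpha\qquad(m,n,K\to\infty).\tag{2}$$
To prove convergence we therefore need only an upper bound, and only when $\mathcal R_\alpha<\infty$. All error terms in our upper bounds are uniform in $D$.

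For $s>0$ we will repeatedly use
$$\max_iD(Z_i)-\frac{\log k}s\le F_s(D;Z)\le\max_iD(Z_i),\qquad F_{-s}(D;Z)=-F_s(-D;Z).\tag{3}$$
Write $M_Z=\max_iD(Z_i)$. According as $\alpha<1$, $\alpha=1$ or $\alpha>1$, let $T_X$ be the minimum, mean or maximum of the $D(X_i)$, and let $g(x)$ be $x^m$, $x$ or $1-(1-x)^m$.

**Lemma 2.** $V_{m,n}<\infty$ if and only if $g(P(A))+Q(A^c)^n\le1$ for all $A$. In that case $\mathbb E[T_X-M_Y]\le0$ for every bounded $D$.

*Proof.* By (3), $L_{m,n}(D)$ is within a constant independent of $D$ of
$$\mathbb E[T_X-M_Y]=\int_{\mathbb R}\big[g(P(D>t))+Q(D\le t)^n-1\big]\,dt.$$
The stated condition makes the integrand nonpositive. If it fails at $A$, take $D=K1_A$ and let $K\to\infty$. ∎

For $\alpha=1$ this condition is Border's inequality from auction theory [11]. The harder question is how large a finite value can be. The next two lemmas address it for $\alpha\le1$ and $\alpha>1$, respectively.

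**Lemma 3** (Appendix B). Let $\mu=\epsilon\nu+(1-\epsilon)\mu'$ be a mixture of probability measures with $0<\epsilon<1$. Let $\delta=(1-\epsilon)^m$, $Z\sim\mu^{\otimes m}$ and $Z'\sim(\mu')^{\otimes m}$. For $s>0$ and bounded $D$,
$$\mathbb EF_s(D;Z)\ge(1-\delta)\mathbb E_\nu D+\delta\,\mathbb EM_{Z'}-\frac1s\Big(D_{KL}(\nu\|\mu)+\frac4{\epsilon m}+\delta\log m\Big).$$

**Lemma 4** (Appendix C). Let $\alpha>1$, $\mathcal R_\alpha<\infty$, $n\ge n_0(\alpha)$ and $\ell=\log n$. For every bounded $D$ there are numbers $\tau\le a$ and a set $B$ such that $Q(B)\le\ell^5/n$, $\mathbb E_P[e^{bD};B^c]\le e^{ba}$, and
$$\mathbb EF_\alpha(D;Y)\ge a-\mathcal R_\alpha-\frac{C_\alpha}\ell+\mathbb E(M_Y-a-\ell/\alpha)_+-\mathbb E(\tau-M_Y)_+,\tag{4}$$
$$\mathbb EF_b(D;X)\le a+\frac{P(B)n^{bu}}b+\mathbb E(M_X-a-u\ell)_+-\mathbb E(\tau-M_X)_+\tag{5}$$
for all $u\ge0$ and all $m$. If $0\le D\le\ell^2$, then $\tau\le0\le a$, so the terms containing $\tau$ vanish.

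### 3.2 Hellinger, KLD and Higher Orders without Clipping

**Theorem 1.** Let $P,Q$ be arbitrary probability measures on a common space.

a. Let $0<\alpha<1$. If $\min(\rho,\bar\rho)>1$, then $V_m\to\mathcal R_\alpha<\infty$. Otherwise $V_m=\infty$ for every $m$.

b. Let $\alpha=1$. If $\kappa<\infty$, then $V_m\to\mathcal R_1<\infty$. Otherwise $V_m=\infty$ for every $m$.

c. Let $\alpha>1$ and $n\ge m$. Then $V_{m,n}=\infty$ if and only if $n<\kappa m$. In particular, $V_m=\infty$ whenever $P\ne Q$. If $\kappa<\infty$, then $V_{m,n}\to\mathcal R_\alpha<\infty$ as $m\to\infty$, uniformly over $n\ge\kappa m$.

*Proof.* In the three cases, the condition of Lemma 2 is the inequality of Lemma 1c, the inequality $m\ge\kappa$, and the inequality $n\ge\kappa m$. This settles when the value is infinite. It remains to prove the upper bounds.

a. The following estimate holds for any pair with $\mathcal R_\alpha<\infty$. For large $k$, let $\nu$ have density $I_k^{-1}p^\alpha q^{1-\alpha}1_{\{1/k\le p/q\le k\}}$, where $I_k$ normalizes. Substitution and monotone convergence give
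$$\frac{D_{KL}(\nu\|P)}{1-\alpha}+\frac{D_{KL}(\nu\|Q)}\alpha=-\frac{\log I_k}{\alpha(1-\alpha)}\longrightarrow\mathcal R_\alpha\qquad(k\to\infty).$$
Fix $k$, and choose $\epsilon>0$ with $\epsilon\nu\le P/2$ and $\epsilon\nu\le Q/2$. Write $P=\epsilon\nu+(1-\epsilon)P'$ and $Q=\epsilon\nu+(1-\epsilon)Q'$, and let $X',Y'$ be batches from $P',Q'$. Apply Lemma 3 with $(\mu,s,D)$ equal to $(Q,\alpha,D)$ and to $(P,1-\alpha,-D)$. This yields
$$L_m(D)\le-\frac{\log I_k}{\alpha(1-\alpha)}+o(1)+(1-\epsilon)^m\,\mathbb E[T_{X'}-M_{Y'}].\tag{6}$$
The measures $P',Q'$ are within a factor $2$ of $P,Q$, so they have the same indices $\rho,\bar\rho$. If both indices exceed $1$, Lemmas 1c and 2 make the last term nonpositive for large $m$. Let $m\to\infty$ and then $k\to\infty$.

b. Apply Lemma 3 with $\mu=Q$, $\nu=P$ and $\epsilon=1/(2r)$:
$$L_m(D)\le\mathcal R_1+o(1)+\delta\,\mathbb E[T_X-M_{Y'}].$$
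Again $Q'$ is within a factor $2$ of $Q$. By Lemma 1b the pair $(P,Q')$ has finite $\kappa$, so the last term is nonpositive for large $m$.

c. If $n\ge\kappa m$, then $Q(D\le t)^n\le P(D\le t)^m$ for all $t$. Thus $M_Y$ stochastically dominates $M_X$. Subtract (4) from (5) with $u=1/\alpha$. The upper-tail terms have nonpositive sum, and so do the lower-tail terms. Since $P(B)\le r\ell^5/n$,
$$V_{m,n}\le\mathcal R_\alpha+C_\alpha/\ell+r\ell^5n^{-1/\alpha}/b.$$
Together with (2), this proves the claim. ∎

### 3.3 Clipping Ranges That Work for All Distributions

In Sections 3.3 and 3.4 we take $n=m$ and write $\ell=\log m$ and $\varphi(x)=1-(1-x)_+^m$.

Our lower bounds use the discriminator $D=K1_A$. Let $p=P(A)$ and $q=Q(A)$. For $\alpha>1$ and $K\ge\ell/\alpha$,
$$\mathbb EF_\alpha(D;Y)\le\varphi(q)(K-\ell/\alpha)+mq/\alpha,\tag{7}$$
$$\mathbb EF_b(D;X)\ge\varphi(p)(K-\ell/b),\tag{8}$$
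$$\mathbb EF_b(D;X)\ge\Big(1-\frac4{mp}\Big)\frac1b\log\frac{pe^{bK}}2\qquad\text{if }pe^{bK}\ge2.\tag{9}$$
To see this, let $N$ count the sample points in $A$. When $N=0$ we have $F_s=0$. When $N\ge1$ we have $\alpha F_\alpha\le\log(1+Ne^{\alpha K}/m)\le\alpha K-\ell+N$, which gives (7). Inequality (8) follows from (3). For (9), use $F_b\ge0$ and Chebyshev's bound $\Pr(N<mp/2)\le4/(mp)$.

**Theorem 2.** Let $K=K_m\to\infty$. Then $V_m^K\to\mathcal R_\alpha$ for every pair $P,Q$ on every measurable space if and only if

a. $\log K_m=o(m)$, when $0<\alpha<1$;

b. $K_m=O(\log m)$, when $\alpha=1$;

c. $e^{\alpha K_m}=O(m)$, when $\alpha>1$.

If the condition fails, some fixed pair on a countable set has $\mathcal R_\alpha<\infty$ and $\limsup V_m^K=\infty$.

*Proof.* a. The last term of (6) is at most $(1-\epsilon)^mK$, which proves sufficiency. Conversely, suppose $K_m\ge e^{2cm}$ infinitely often, with $c>0$. On two points, take $P(A)=e^{-c}$ and $Q(A)=0$. Then $\mathcal R_\alpha<\infty$, but $L_m(K1_A)\ge Ke^{-cm}$ by (3).

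b. Suppose $\mathcal R_1<\infty$, and put $\pi_m=P(f>\sqrt m)$. Then
$$\pi_m\log m\le2\,\mathbb E_P[\log f;f>\sqrt m]\to0.$$
The measure $\nu=P(\cdot\mid f\le\sqrt m)$ satisfies $D_{KL}(\nu\|Q)\to\mathcal R_1$. For large $m$, Lemma 3 applies with $\epsilon=1/(2\sqrt m)$ and gives
$$V_m^K\le\mathcal R_1+o(1)+(\pi_m+e^{-\sqrt m/2})K.$$
This proves sufficiency.

Conversely, choose increasing $m_k\ge3$ with $K_{m_k}\ge8^k\log m_k$. Give the point $k\ge1$ masses $p_k=4^{-k}/\log m_k$ and $q_k=p_k/(2m_k)$, and put the remaining masses at $0$. Then $\mathcal R_1<\infty$. At batch size $m_k$, (3) gives
$$L_{m_k}(K1_{\{k\}})\ge K(p_k-m_kq_k)\ge2^{k-1}.$$

c. Suppose $e^{\alpha K}\le\omega m$ for a constant $\omega$, and let $S=\mathbb E_Qe^{\alpha D}\ge1$. The sample mean of $e^{\alpha D}$ is at least $1$ and has variance at most $\omega S$. It falls below $S/2$ with probability at most $4\omega/S$. Therefore
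$$\log S-\alpha\,\mathbb EF_\alpha(D;Y)\le\log2+4\omega\frac{\log S}S\le\log2+2\omega.\tag{10}$$
Take $a$ and $B$ from Lemma 4. Jensen's and Hölder's inequalities give
$$e^{b\,\mathbb EF_b(D;X)}\le\mathbb E_Pe^{bD}\le e^{ba}+\|f1_B\|_{L^\alpha(Q)}S^{b/\alpha}.$$
The norm tends to zero uniformly, because $f\in L^\alpha(Q)$ and $Q(B)\le\ell^5/m$. Divide by $e^{b\,\mathbb EF_\alpha(D;Y)}$, and use (4) for the first term and (10) for the second. We obtain $e^{bL_m(D)}\le e^{b\mathcal R_\alpha}+o(1)$.

Conversely, suppose $e^{\alpha K_m}/m$ is unbounded. Lowering $K$ only lowers the value. We may therefore assume that $\omega_k=e^{\alpha K_{m_k}}/m_k\to\infty$ along a subsequence, with $\omega_k\le\log m_k$. Give the point $k\ge1$ masses
$$q_k=\omega_k^{-1/2}/m_k,\qquad p_k=4^{-k}q_k^{b/\alpha}.$$
If the subsequence is sparse enough, both series sum to less than $1$, and
$$m_kp_k=4^{-k}m_k^{1/\alpha}\omega_k^{-b/(2\alpha)}\to\infty,\qquad p_ke^{bK_{m_k}}=4^{-k}\omega_k^{b/(2\alpha)}\to\infty.$$
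Put the remaining masses at $0$. Since $\sum_kp_k^\alpha q_k^{-b}=\sum_k4^{-k\alpha}$, the divergence is finite. For $A=\{k\}$, the bound (7) tends to zero and the bound (9) tends to infinity. ∎

### 3.4 From Rényi Divergence to Worst-Case Regret

A particular pair may tolerate a wider range than Theorem 2c allows. The next theorem gives its critical constant.

**Theorem 3.** Let $\alpha>1$, let $Q$ be nonatomic, and suppose $0<\mathcal R_\alpha<\infty$. With $1/\infty=0$, define
$$c^*=\frac1{\alpha-1}\Big(1-\frac1\rho+\frac1{\alpha(r-1)}\Big).$$
Let $K=c\log m$ with $c>0$ fixed.

a. If $c<c^*$, then $V_m^K\to\mathcal R_\alpha$.

b. If $c>c^*$ and $r=\infty$, then $\limsup V_m^K/\log m=c-c^*$.

c. If $c>c^*$ and $r<\infty$, then
$$\frac{V_m^K}{\log m}\longrightarrow\Phi_c(r):=\max_{x\ge0}\Big\{\Big(c-\frac1{\alpha-1}\Big)(1-e^{-rx})-\Big(c-\frac1\alpha\Big)(1-e^{-x})\Big\}>0.$$

*Proof.* **Upper bounds.** Fix $0\le u<(1-1/\rho)/b$. By Lemma 1a, $P(B)m^{bu}\to0$ uniformly over sets with $Q(B)\le\ell^5/m$. Lemma 4 therefore gives, for some $a\ge0$ depending on $D$,
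$$L_m(D)\le\mathcal R_\alpha+o(1)+\mathbb E(M_X-a-u\ell)_+-\mathbb E(M_Y-a-\ell/\alpha)_+.\tag{11}$$
The first expectation is at most $(c-u)_+\ell$. When $r=\infty$, every $u<c^*$ is allowed. This proves part a in that case, and the upper bound in part b.

Now let $r<\infty$, so that $\rho=\infty$ and $c^*>1/b$. By monotonicity in $K$ we may assume $c>1/b$. Then
$$c<c^*\iff r(c-1/b)<c-1/\alpha,\tag{12}$$
and the same equivalence holds with both inequalities reversed.

Take $1/\alpha<u<1/b$ and put $q_t=Q(D>t)$. If $a+u\ell\ge K$, the difference of expectations in (11) is nonpositive. Otherwise it is at most
$$\int_{a+u\ell}^K\varphi(rq_t)\,dt-\int_{a+\ell/\alpha}^K\varphi(q_t)\,dt.$$
The function $\varphi(q_t)$ is nonincreasing, so its average over the second interval is at least its average over the first. Since $a\ge0$, the second interval is longer by a factor of at least $(c-1/\alpha)/(c-u)$. The first has length at most $(c-u)\ell$. In both cases we conclude that
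$$V_m^K\le\mathcal R_\alpha+o(1)+\ell\max_{0\le q\le1}\big\{(c-u)\varphi(rq)-(c-1/\alpha)\varphi(q)\big\},\tag{13}$$
where the maximum is nonnegative because $q=0$ is allowed.

Concavity gives $\varphi(rq)\le r\varphi(q)$. If $c<c^*$, then by (12) the maximum is zero for $u$ close to $1/b$. This completes part a. In general, $\varphi(x/m)\to1-e^{-x}$ uniformly on $[0,\infty)$. Letting $m\to\infty$ and then $u\uparrow1/b$ in (13) gives the upper bound in part c.

**Lower bounds.** Suppose first that $\rho=\infty$, so that $c>1/b$. Fix $r'<r$ and $x>0$. Since $Q$ is nonatomic, for large $m$ there is $A\subset\{f>r'\}$ with $Q(A)=x/m$. By (7) and (8),
$$\liminf V_m^K/\ell\ge(c-1/b)(1-e^{-r'x})-(c-1/\alpha)(1-e^{-x}).$$
If $r<\infty$, let $r'\uparrow r$ and optimize over $x$. The function being optimized vanishes at $0$, has positive slope there by (12), and has a negative limit at infinity. Its maximum is therefore positive and attained, which proves part c. If $r=\infty$, let $r'\to\infty$ and then $x\to0$ to obtain $c-1/b=c-c^*$.

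Finally, suppose $\rho<\infty$. Choose $1-1/\rho<\vartheta<\vartheta'<\min(1,bc)$. Lemma 1a supplies sets $A$ with $p\ge q^\vartheta$ and $0<q\to0$. At batch size $m=\lceil q^{-\vartheta/\vartheta'}\rceil$ we have $p\ge m^{-\vartheta'}$, $mp\to\infty$ and $mq\ell\to0$. By (7) and (9),
$$L_m(K1_A)\ge(c-\vartheta'/b-o(1))\,\ell.$$
Letting $\vartheta'\downarrow1-1/\rho$ completes part b. ∎

The transition changes which generator the loss prefers.

**Corollary 1.** Let $\alpha>1$, $c>1/b$ and $r_c=(c-1/\alpha)/(c-1/b)$. Consider a finite family of nonatomic models $Q\ne P$, each with $r<\infty$ and $r\ne r_c$. For all large $m$, every minimizer of $V_m^{c\log m}$ in the family

a. minimizes $\mathcal R_\alpha$ subject to $r<r_c$, if some model satisfies this constraint;

b. minimizes the worst-case regret $\log r$, if none does.

*Proof.* By (12) and Theorem 3, the value tends to $\mathcal R_\alpha$ if $r<r_c$ and grows like $\Phi_c(r)\log m$ if $r>r_c$. On $(r_c,\infty)$ the function $\Phi_c$ is strictly increasing, because the maximum defining it is attained at some $0<x<\infty$. ∎

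### 3.5 Convergence Limits for a Linear Discriminator

Consider the model of [1, Theorem 2]: $P=\mathcal N(\mu,I_d)$, generator $G(z)=z+\theta$ with standard Gaussian noise, and $D(x)=\eta^Tx$. Each step draws fresh batches $x_i=\mu+\xi_i$ and $z_j$ of size $m$. With $v=\mu-\theta$, simultaneous descent ascent with common learning rate $\lambda$ reads
$$\eta'=\eta+\lambda(v+\zeta),\qquad v'=v-\lambda\eta,\qquad\zeta=\sum_iw_i^\beta\xi_i-\sum_jw_j^\gamma z_j.\tag{14}$$
The weights $w_i^\beta\propto e^{-\beta\eta^T\xi_i}$ and $w_j^\gamma\propto e^{\gamma\eta^Tz_j}$ each sum to one.

Start from $\eta=0$ and $\|v\|=\Delta$. Let $T_{1/2}$ be the first time at which the distance $\|(\eta,v)\|$ to the Nash equilibrium is at most $\Delta/2$. With exact gradients, [1, Theorem 2] bounds $T_{1/2}$ independently of $\Delta$.

**Theorem 4.**

a. For all $d,m$, and for any real $\lambda,\beta,\gamma$ chosen adaptively at each step,
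$$\Pr(T_{1/2}\le T)\le22\,T\log(2m)/\Delta^2.$$

b. Fix $d$, $m\ge2$, $\beta>0$ and $\gamma=0$. For all sufficiently large $\Delta$, some constant learning rate gives $T_{1/2}\le C\Delta^2/\log m$ with probability at least $3/4$. The constant $C$ is absolute.

*Proof.* a. Project (14) onto the unit vector $e$ in the direction of the initial $v$. The projected scalars satisfy
$$\eta'^2+v'^2=\eta^2+v^2+(\lambda\eta+\zeta)^2+\lambda^2(v+\zeta)^2-\zeta^2.$$
Whatever the weights, $|\zeta|\le S:=\max_{i,j}|e^T(\xi_i-z_j)|$. Each step therefore lowers the projected squared distance by at most $S^2$. Each of the $m^2$ differences is $\mathcal N(0,2)$, so $\mathbb E\exp(S^2/8)\le\sqrt2\,m^2$. Jensen's inequality gives $\mathbb ES^2\le16\log(2m)$. The event $T_{1/2}\le T$ requires $\sum_{t<T}S_t^2\ge3\Delta^2/4$, and Markov's inequality gives the claim.

b. Let $k_m\asymp\sqrt{\log m}$ be the expected maximum of $m$ independent standard normals. Take $\lambda=k_m/(35\Delta)$, which is at most $1/8$ for large $\Delta$. Adapting the energy function of [1], put
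$$\mathcal E=\|\eta\|^2+\|v\|^2-8\lambda\,\eta^Tv.$$
This lies between $1/2$ and $3/2$ times the squared distance. Expanding (14) gives
$$\begin{aligned}\mathcal E'-\mathcal E&=2\lambda\eta^T\zeta+\lambda^2\big[9\|\eta\|^2+\|v+\zeta\|^2-8v^T(v+\zeta)+8\lambda\eta^T(v+\zeta)\big]\\&\le2\lambda\eta^T\zeta+\lambda^2\big[10\|\eta\|^2-4\|v\|^2+4\|\zeta\|^2\big].\end{aligned}$$
The weights $w^\beta$ have entropy at most $\log m$, so
$$-\sum_iw_i^\beta\eta^T\xi_i\ge\max_i(-\eta^T\xi_i)-\beta^{-1}\log m.$$
Conditionally on the past, it follows that $\mathbb E\,\eta^T\zeta\le-k_m\|\eta\|+O(1)$. Also $\mathbb E\|\zeta\|^2=O(1)$. These constants depend only on $d,m,\beta$.

While $\|\eta\|\le5\Delta$, we have $2\lambda k_m\|\eta\|\ge14\lambda^2\|\eta\|^2$, and hence
$$\mathbb E[\mathcal E'\mid\text{past}]\le(1-2\lambda^2)\mathcal E+O(\lambda).$$
Stop the process when $\|\eta\|>5\Delta$, and let $T=\lceil2/\lambda^2\rceil$. The error terms sum to $O(\Delta)$. Stopping requires $\mathcal E\ge25\Delta^2/2$, so by optional stopping it occurs by time $T$ with probability at most $2/25+o(1)$. Moreover,
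$$\mathbb E[\mathcal E_T;\text{not stopped}]\le e^{-4}\Delta^2+O(\Delta).$$
Since $T_{1/2}>T$ implies $\mathcal E_T>\Delta^2/8$, its probability is at most $2/25+8e^{-4}+o(1)<1/4$. ∎

**Remark 1.** Simultaneous updates are known to spiral outward on bilinear games; see, e.g., [12]. The exact cumulant loss counters this with damping proportional to $\eta$, whereas minibatch damping saturates at order $\sqrt{\log m}$. By part a, halving the distance in a bounded number of steps with constant probability requires $m=e^{\Omega(\Delta^2)}$.

## 4 Demonstrations

### 4.1 One Additional Generated Sample

Let $Q$ be uniform on $[0,1]$ and let $P$ have density $2x$. Then $P(A)\ge Q(A)^2$, with equality on intervals $[0,t]$, so $\kappa=2$. For every $\alpha>1$, Theorem 1c gives $V_{m,2m-1}=\infty$ for all $m$, while $V_{m,2m}\to\mathcal R_\alpha$.

### 4.2 Gaussian Pairs

Let $P=\mathcal N(\mu,I_d)$ and $Q=\mathcal N(\theta,I_d)$ with $\theta\ne\mu$. Here $r=\rho=\bar\rho=\infty$. The unclipped value $V_m$ converges to $\mathcal R_\alpha$ for $\alpha<1$ and is always infinite for $\alpha\ge1$, however close the means are. For $\alpha>1$ we have $c^*=1/(\alpha-1)$. In that case linear discriminators already cause the blow-up, since (3) gives
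$$L_m(\eta^Tx)\ge\eta^T(\mu-\theta)-\frac{\log m}{\alpha-1}.$$

A mismatch in variance lowers the threshold. For $P=\mathcal N(0,\sigma^2)$ and $Q=\mathcal N(0,1)$ with $1<\sigma^2<\alpha/(\alpha-1)$, we have $1-1/\rho=\sigma^{-2}$. Hence $c^*=1/((\alpha-1)\sigma^2)$.

### 4.3 A Reversed Ranking of Generators

Let $P$ be uniform on $[0,1]$, and take $\alpha=c=2$, so that $r_c=3/2$. Let $Q_1$ have density $1/20$ on an interval of length $10^{-4}$ and constant density elsewhere. Let $Q_2$ have densities $1/2$ and $3/2$ on the two halves of $[0,1]$. Their Rényi divergences are below $0.001$ and above $0.14$, respectively, but their values of $r$ are $20$ and $2$. By Corollary 1, the clipped minibatch loss prefers $Q_2$ for all large $m$.

## 5 Conclusions and Future Directions

For unclipped discriminators, and uniformly over distributions for clipped ones, we determined when the large-batch limit of cumulant GAN is its nominal Rényi divergence. The answer changes at KLD, where one hyper-parameter changes sign. This agrees with two empirical observations in [1]: the Hellinger loss was the most robust on synthetic data, and negative hyper-parameters required a bounded discriminator. We also found the order of the optimal halving time for simultaneous minibatch training on the Gaussian model.

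Theorem 3 leaves the boundary case $c=c^*$ open. Theorems 1–3 concern optimal values rather than training trajectories, and they do not cover a fixed Lipschitz constraint or moving-average bias corrections. Theorem 4 does not cover alternating updates or independently scheduled learning rates.

## Appendix A: Tail Indices (Proof of Lemma 1)

a. If $1/(1-\vartheta)<\rho$, Hölder's inequality gives the bound. Conversely, the bound implies $P\ll Q$. Applied to $A=\{f>t\}$, it gives $tQ(A)\le CQ(A)^\vartheta$. Thus $Q(f>t)\le(C/t)^{1/(1-\vartheta)}$, and so $\rho\ge1/(1-\vartheta)$.

b. For probability measures, $Q\le P$ forces $Q=P$, which gives the first claim. If $\kappa<\infty$, take an integer $k\ge\max(2,\kappa)$. Then $Q(A)\le P(A)^{1/k}$, so $\bar\rho>1$ by part a. Taking complements gives $P(A)\le1-(1-Q(A))^k\le kQ(A)$, so $r<\infty$.

Conversely, suppose $r<\infty$ and $Q(A)\le CP(A)^\vartheta$ for all $A$. Put $t=1-1/(2r)$. If $Q(A)\le t$, then for large $k$ independent of $A$,
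$$Q(A)^k\le t^{k-1/\vartheta}C^{1/\vartheta}P(A)\le P(A).$$
Otherwise $x=Q(A^c)$ satisfies $rx\le1/2$, and $P(A)\ge1-rx\ge e^{-2rx}\ge Q(A)^{2r}$. Hence $\kappa<\infty$.

c. If the inequality holds for some $m$, it holds for some $m\ge2$. It gives $P(A)^m\le mQ(A)$ and, by symmetry, $Q(A)^m\le mP(A)$. Both indices then exceed $1$ by part a.

Conversely, choose $C,\vartheta$ for which the bound of part a holds in both directions. The measures are not mutually singular, so there is $t<1$ with $P(A)+Q(A^c)\le2t$ for all $A$. By symmetry assume $P(A)\le t$. For large $m$ independent of $A$,
$$P(A)^m\le t^{m-1/\vartheta}C^{1/\vartheta}Q(A)\le Q(A)\le1-Q(A^c)^m.\qquad∎$$

## Appendix B: A Selection Inequality (Proof of Lemma 3)

We select one point of the batch by rejection sampling. Reading a log-average through a selected sample is familiar from importance-weighted inference [13].

Let $h=d\nu/d\mu\le1/\epsilon$. Given $Z$, mark each index $i$ independently with probability $\epsilon h(Z_i)$. The number $N$ of marks is binomial with parameters $m$ and $\epsilon$. Given the marks, the points are independent, with law $\nu$ if marked and $\mu'$ otherwise. By (3),
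$$\mathbb E[sF_s;N=0]\ge\delta\,(s\,\mathbb EM_{Z'}-\log m).$$

On $\{N\ge1\}$, choose a marked index $J$ uniformly, so that $Z_J$ has law $\nu$. Put
$$W=\frac{Ne^{sD(Z_J)}}{\epsilon h(Z_J)\sum_ie^{sD(Z_i)}}.$$
Averaging over $J$, and then over the marks given $Z$, shows that $\mathbb E[W;N\ge1]\le1$. We have the identity
$$sF_s=sD(Z_J)-\log h(Z_J)-\log\frac{\epsilon m}N-\log W.$$
On $\{N\ge1\}$, its first two terms contribute $(1-\delta)(s\,\mathbb E_\nu D-D_{KL}(\nu\|\mu))$ to the expectation.

For $N\ge1$ we have $\frac1N\le\frac1{N+1}+\frac3{(N+1)(N+2)}$. The binomial formula gives $\mathbb E\frac1{N+1}\le\frac1{\epsilon m}$ and $\mathbb E\frac1{(N+1)(N+2)}\le\frac1{(\epsilon m)^2}$. Using $\log x\le x-1$ and $\delta\le e^{-\epsilon m}$, we get
$$\mathbb E\Big[\log\frac{\epsilon m}N+\log W;N\ge1\Big]\le2\delta+\frac3{\epsilon m}\le\frac4{\epsilon m}.$$
Adding the contributions and using $D_{KL}\ge0$ proves the lemma. ∎

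## Appendix C: Bulk and Extremes of a Batch (Proof of Lemma 4)

Choose a quantile $\sigma$ with $Q(D>\sigma)\le\ell^5/n\le Q(D\ge\sigma)$. Put
$$B=\{D>\sigma\},\qquad\tau=\sigma-\ell^2,\qquad D_0=(D\vee\tau)\wedge\sigma,$$
$$a=b^{-1}\log\mathbb E_Pe^{bD_0},\qquad a'=\alpha^{-1}\log\mathbb E_Qe^{\alpha D_0}.$$
Both $a$ and $a'$ lie in $[\tau,\sigma]$, and (1) gives $a'\ge a-\mathcal R_\alpha$. Since $D\le D_0$ outside $B$, we have $\mathbb E_P[e^{bD};B^c]\le e^{ba}$. If $0\le D\le\ell^2$, then $0\le\sigma\le\ell^2$ and $D_0\ge0$, so $\tau\le0\le a$.

**Proof of (4).** The function $U=e^{\alpha(D_0-a')}$ has $Q$-mean $1$. It is at most $n/\ell^5$, because $e^{\alpha a'}\ge e^{\alpha\sigma}\ell^5/n$. Its sample mean therefore has variance at most $\ell^{-5}$, and is at least $1-1/\ell$ outside an event of probability at most $\ell^{-3}$. Also,
$$e^{\alpha(D-a')}\ge U-e^{\alpha(\tau-a')}\ge U-ne^{-\alpha\ell^2}.$$
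Hence $F_\alpha\ge a'-O(1/\ell)$ outside that event.

Let $H=\max(a',M_Y-\ell/\alpha)$. By (3), $H-F_\alpha\le O(1/\ell)$ outside the exceptional event. On every outcome,
$$H-F_\alpha\le(a'-M_Y+\ell/\alpha)_+\le\ell^2+\ell/\alpha+(\tau-M_Y)_+.$$
It follows that $\mathbb EF_\alpha\ge\mathbb EH-\mathbb E(\tau-M_Y)_+-C_\alpha/\ell$. Finally, $H\ge a-\mathcal R_\alpha+(M_Y-a-\ell/\alpha)_+$, which gives (4).

**Proof of (5).** Let $t=a+u\ell\ge\tau$ and $D_1=(D\vee\tau)\wedge t$. We claim that
$$F_b(D;X)\le F_b(D_1;X)+(M_X-t)_+-(\tau-M_X)_+.$$
If $M_X<\tau$, the right side equals $M_X$, and (3) applies. Otherwise the claim follows from $D\le D_1+(M_X-t)_+$ on the sample.

Since $e^{bD_1}\le e^{bD_0}+e^{bt}1_B$, Jensen's inequality gives
$$\mathbb EF_b(D_1;X)\le a+b^{-1}\log\big(1+P(B)n^{bu}\big)\le a+P(B)n^{bu}/b.$$
Taking expectations in the claim proves (5). ∎
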